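\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\newcommand{\av}[1]{\left\langle #1\right\rangle}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\Prob}{\operatorname{Prob}}
\newcommand{\rs}{{\rm s}}
\newcommand{\rmm}{{\rm m}}
\newcommand{\bx}{{\bf x}}
\newcommand{\by}{{\bf y}}
\newcommand{\bk}{{\bf k}}

\title{An elementary count of stationary points and minima\\
in a high-dimensional random energy landscape}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give an elementary proof of the Fyodorov--Sommers--Williams formulas for the
exponential growth rates of the mean numbers of stationary points and of minima
of a twice continuously differentiable, stationary, isotropic Gaussian potential
in a parabolic well, inside a ball of radius $R\sqrt N$ in dimension
$N\to\infty$. Once the Hessian is written as a limit of sums of rank-one matrices
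with random signs, both rates follow from the Jensen and Cauchy--Schwarz
inequalities, convexity and one change of variables. No theorem of random matrix
theory is used. For $R=\infty$ the mean number of stationary points is determined
within a factor $3N^{5/4}$ in every dimension. We also deduce the densities at a
given value of the potential and, for $R=\infty$, the threshold for a variational
free energy at finite temperature.
\end{abstract}

The mean number of stationary points is a basic measure of the ruggedness of a
random landscape, and is much used in the theory of glasses. The Kac--Rice formula
reduces it to the mean modulus of a random determinant. Since the work of Fyodorov
\cite{F}, the modulus, and the further constraint that selects minima, have
usually been handled through the spectral theory of large random matrices.

The standard testing ground is a particle in the ball $|\bx|\le R\sqrt N$ of
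$\mathbb R^N$ with energy
\begin{equation}\label{model}
{\cal H}(\bx)=\frac{\mu}{2}\bx^2+V(\bx),\qquad
\av{V(\bx_1)V(\bx_2)}=Nf\Big(\frac{(\bx_1-\bx_2)^2}{2N}\Big).
\end{equation}
Here $V$ is a centred Gaussian field and brackets denote expectation. We allow
$\mu\ge0$ and $0<R\le\infty$, with $R<\infty$ if $\mu=0$. We take
$f(x)=\int_{[0,\infty)}e^{-\lambda x}\nu(d\lambda)$ with a finite positive measure
$\nu$, which is the general form of a continuous covariance admissible in all
dimensions \cite{Sch}. Throughout we assume that $0<f''(0)<\infty$ and that $V$
has $C^2$ sample paths. Put
\[
\mu_{cr}=\sqrt{f''(0)},\qquad R_{cr}=\frac{\sqrt{|f'(0)|}}{\mu_{cr}},\qquad
\kappa=\frac{\mu}{\mu_{cr}},\qquad r=\frac{R}{R_{cr}},\qquad u=\min(r,1/\kappa).
\]
Let $\#_\rs$ and $\#_\rmm$ be the numbers of stationary points and of local minima
inside the ball. Their (annealed) complexities are
$\Sigma_\alpha=\lim_{N\to\infty}N^{-1}\ln\av{\#_\alpha}$, for $\alpha=\rs,\rmm$.

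Fyodorov, Sommers and Williams \cite{FSW} found, in this notation, that
\begin{align}
\Sigma_\rs&=\Sigma_\rmm=\ln(\kappa u)+\tfrac12(1-\kappa^2u^2)
&&\text{for }\kappa\ge1,\label{main1}\\
\Sigma_\rs&=\ln u+\tfrac12\kappa^2(1-u^2),\qquad
\Sigma_\rmm=\Sigma_\rs-(1-\kappa)^2&&\text{for }0\le\kappa<1.\label{main2}
\end{align}
They concluded that $\Sigma_\rs>0$ exactly in the strip $\kappa<1<r$, while
$\Sigma_\rmm<0$ in a part of that strip. The case $\mu=0$ was treated
independently by Bray and Dean \cite{BD}. The derivation in \cite{FSW} rests on
the determinant asymptotics of \cite{F} and the Coulomb gas calculation of
\cite{DM}. Rigorous treatments have followed two routes. The first
\cite{ABC,AZ} converts the determinant into an eigenvalue statistic of a larger
matrix, by the joint eigenvalue density and Selberg's integral, and then applies
large deviation principles for the spectrum \cite{BG,BDG}. The second \cite{BBM},
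carried out for $R=\infty$ and far more general wells, combines concentration of
determinants with control of the spectral measure and of its edge.

The goal of this paper is to prove Eqs.~(\ref{main1},\ref{main2}) with none of
these inputs. The idea is that the determinant \emph{without} the modulus has an
explicit mean and an explicit second moment, and that these already fix
$\Sigma_\rs$. The formula for $\Sigma_\rmm$ then appears as a tangent line to a
convex function. We afterwards recover the other results of \cite{FSW}: the
densities at a given value of the potential, Eq.~(\ref{S}), the most probable
values, Eq.~(\ref{vstar}), and the finite-temperature condition,
Eq.~(\ref{AT}). Results of the replica method are quoted for comparison only.

We start from the Kac--Rice formula in the following form \cite{KR}. Suppose that
a Gaussian field ${\cal H}$ has $C^2$ paths and that $\nabla{\cal H}(\bx)$ is
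nondegenerate, with density $p_\bx$, at every $\bx$. Then almost surely all its
stationary points are nondegenerate, and for any Borel weight
$w=w(\bx,{\cal H}(\bx),\nabla^2{\cal H}(\bx))\ge0$,
\[
\Big\langle\sum_{\bx:\,\nabla{\cal H}(\bx)=0}w\Big\rangle
=\int\av{w\,|\det\nabla^2{\cal H}(\bx)|\;\Big|\;\nabla{\cal H}(\bx)=0}
p_\bx(0)\,d\bx .
\]
Differentiating Eq.~(\ref{model}) shows that $\nabla V(\bx)$ has covariance
$|f'(0)|I$ and is independent of the pair $V(\bx),\nabla^2V(\bx)$. It also gives
$\nabla^2V(\bx)=\mu_{cr}K$, where
\begin{equation}\label{cov}
\av{K_{ij}K_{kl}}=N^{-1}
(\delta_{ij}\delta_{kl}+\delta_{ik}\delta_{jl}+\delta_{il}\delta_{jk}).
\end{equation}
We identify scalars with multiples of $I$. As in \cite{F}, we may realise $K$ as
$W+\zeta$, where the real symmetric matrix $W$ has density proportional to
$e^{-N\Tr W^2/4}$, and $\zeta$ is an independent centred Gaussian scalar of
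variance $1/N$. Write $A>0$ for positive definiteness, and define, for all real
$\kappa$,
\[
d_\rs(A)=|\det A|,\qquad d_\rmm(A)={\bf 1}_{A>0}\det A,\qquad
Z_\alpha(\kappa)=\av{d_\alpha(\kappa+K)} .
\]
With $\bx=R_{cr}\by$ the Kac--Rice formula reads
\begin{equation}\label{count}
\av{\#_\alpha}=Z_\alpha(\kappa)\int_{|\by|\le r\sqrt N}
e^{-\kappa^2\by^2/2}\frac{d\by}{(2\pi)^{N/2}}
=Z_\alpha(\kappa)\,e^{N[\ln u+(1-\kappa^2u^2)/2]+o(N)} .
\end{equation}
Indeed, in polar coordinates the integral is
$e^{N/2+o(N)}\int_0^rt^{N-1}e^{-N\kappa^2t^2/2}dt$, and $\ln t-\kappa^2t^2/2$ is
largest at $t=u$. For $r=\infty$ the integral equals $\kappa^{-N}$. Finally, a
shift of the Gaussian variable $\zeta$ gives
\begin{equation}\label{tilt}
e^{N\kappa^2/2}Z_\alpha(\kappa)=\av{d_\alpha(K)\,e^{N\kappa\zeta}}
=:e^{N\psi_{\alpha,N}(\kappa)} .
\end{equation}
By H\"older's inequality $\psi_{\alpha,N}$ is convex. Our task is to find its
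limit.

We use three \emph{properties of the Hessian}. For every fixed symmetric $A$,
every real $c$ and $\alpha=\rs,\rmm$,
\begin{gather}
\av{\det(A+cK)}=\det A,\qquad \av{d_\alpha(A+cK)}\ge d_\alpha(A),\label{jensen}\\
\av{(\det K)^2}=\frac{(N+2)!}{2N^N}\le C_N^2e^{-N},\qquad C_N=3N^{5/4}.
\label{second}
\end{gather}
All three have one source. Take standard Gaussian vectors $\bk_j\in\mathbb R^N$
and fair signs $\sigma_j=\pm1$, all independent, and form
\[
K_M=(NM)^{-1/2}\sum_{j=1}^M\sigma_j\,\bk_j\bk_j^T .
\]
This matrix has the covariance (\ref{cov}), and each moment of its entries is
bounded uniformly in $M$. By the central limit theorem at fixed $N$, we have
$\av{\phi(K_M)}\to\av{\phi(K)}$ for every continuous $\phi$ of polynomial growth.

A determinant is affine along any line $t\mapsto A+t\bk\bk^T$ with $\bk\ne0$, so
$d_\rs$ is convex along that line. So is $d_\rmm$, because the positive definite
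part of the line is either empty or a half-line at whose endpoint the determinant
vanishes. Averaging over the signs one at a time, by Jensen's inequality, gives
Eq.~(\ref{jensen}) for $K_M$, and hence for $K$.

Next, the Cauchy--Binet formula gives
$\det K_M=(NM)^{-N/2}\sum_{|S|=N}(\det G_S)^2\prod_{j\in S}\sigma_j$, where $G_S$
has the columns $\bk_j$, $j\in S$. Distinct products of signs are orthogonal. By
Gram--Schmidt, $(\det G_S)^2$ is a product of independent $\chi^2$ variables with
$n=1,\dots,N$ degrees of freedom, whose second moments are $n(n+2)$. Thus
\[
\av{(\det K_M)^2}=\frac1{(NM)^N}\binom MN\frac{N!\,(N+2)!}{2}
\longrightarrow\frac{(N+2)!}{2N^N}.
\]
The inequality in Eq.~(\ref{second}) follows from $N!\le eN^{N+1/2}e^{-N}$ and
$(N+1)(N+2)\le6N^2$.

We can now count \emph{all stationary points}. By Eq.~(\ref{jensen}) and the shift
of $\zeta$,
\begin{equation}\label{signed}
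\av{e^{Nz\zeta}\det K}=z^Ne^{Nz^2/2}
\end{equation}
for real $z$, and therefore for complex $z$, both sides being entire. For
$|\kappa|\le1$ choose $z=\kappa+i\sqrt{1-\kappa^2}$. Taking the modulus in
Eq.~(\ref{signed}) gives a lower bound, and the Cauchy--Schwarz inequality gives
a matching upper bound:
\begin{equation}\label{inside}
e^{N(\kappa^2-1/2)}\le\av{|\det K|\,e^{N\kappa\zeta}}
\le\av{(\det K)^2}^{1/2}\av{e^{2N\kappa\zeta}}^{1/2}
\le C_N\,e^{N(\kappa^2-1/2)} .
\end{equation}
In particular $Z_\rs(1)\le C_N$. For $\kappa\ge1$, the matrix $K$ has the law of
$K/\kappa+\sqrt{1-\kappa^{-2}}\,K'$, where $K'$ is an independent copy. Applying
Eq.~(\ref{jensen}) to $K'$ gives
$Z_\rs(1)\ge\av{d_\rs(1+K/\kappa)}=\kappa^{-N}Z_\rs(\kappa)$. Together with
Eq.~(\ref{jensen}) for $A=\kappa$ this yields
\begin{equation}\label{outside}
\kappa^N\le Z_\rmm(\kappa)\le Z_\rs(\kappa)\le C_N\,\kappa^N\qquad(\kappa\ge1).
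\end{equation}
Since $Z_\rs$ is even, $\psi_{\rs,N}$ converges to
\begin{equation}\label{psis}
\psi_\rs(\kappa)=\begin{cases}\kappa^2-\frac12,&|\kappa|\le1,\\
\frac12\kappa^2+\ln|\kappa|,&|\kappa|\ge1.\end{cases}
\end{equation}
Substitution in Eq.~(\ref{count}) proves the formulas for $\Sigma_\rs$. For
$R=\infty$ no approximation has been made, and we have shown that
\[
e^{N\Sigma_\rs}\le\av{\#_\rs}\le3N^{5/4}e^{N\Sigma_\rs}
\qquad\text{for all }N\ge1\text{ and }\mu>0 .
\]

We turn to the \emph{minima}. For $\kappa\ge1$, Eq.~(\ref{outside}) already shows
that $\psi_{\rmm,N}(\kappa)\to\frac12\kappa^2+\ln\kappa$. This function has value
$\frac12$ and slope $2$ at $\kappa=1$. For $\kappa<1<q$ convexity gives
\[
\psi_{\rmm,N}(\kappa)\ge\psi_{\rmm,N}(1)
-(1-\kappa)\frac{\psi_{\rmm,N}(q)-\psi_{\rmm,N}(1)}{q-1}.
\]
Letting $N\to\infty$ and then $q\downarrow1$, we get
$\liminf\psi_{\rmm,N}(\kappa)\ge2\kappa-\frac32$.

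For the opposite inequality we need one crude estimate: for $0<\delta\le1$,
\begin{equation}\label{rare}
\Prob(2-2\delta+W>0)\le e^{-\delta^6N^2/32}.
\end{equation}
To prove it, let $p$ be the density of $X=2-\delta+W$, so that the event is
$X>\delta$. Change variables to $X-\epsilon X^{-1}$, with $\epsilon=\delta^5/4$.
This map is injective on positive definite matrices, since $x-\epsilon/x$ is
increasing for $x>0$. Let $b_1,\dots,b_N\in(0,1/\delta)$ be the eigenvalues of
$X^{-1}$, and let $b$ be their mean. The differential
$Y\mapsto Y+\epsilon X^{-1}YX^{-1}$ has determinant
$J=\prod_{i\le j}(1+\epsilon b_ib_j)$. Using $\ln(1+x)\ge x-x^2/2$ for $x\ge0$,
we have
\begin{align*}
\ln J&\ge\frac12\sum_{i,j}\ln(1+\epsilon b_ib_j)
\ge\frac{N^2}2\Big[\epsilon b^2-\frac{\epsilon^2}{2\delta^4}\Big],\\
\ln\frac{p(X-\epsilon X^{-1})}{p(X)}
&=\frac{N^2\epsilon}2\big(1-(2-\delta)b\big)-\frac{N\epsilon^2}4\sum_ib_i^2
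\ge\frac{N^2}2\Big[\epsilon\big(1-(2-\delta)b\big)-\frac{\epsilon^2}{2\delta^4}\Big].
\end{align*}
Whatever the value of $b$, we have
$b^2-(2-\delta)b+1\ge\delta-\delta^2/4\ge\delta/2$. The two lines therefore add
up to at least $\delta^6N^2/32$. Hence
$1\ge\int_{X>\delta}p(X-\epsilon X^{-1})J\,dX\ge e^{\delta^6N^2/32}\Prob(X>\delta)$,
which is Eq.~(\ref{rare}).

Now fix $\kappa<1$ and take $s=2-2\delta>2\kappa$. If $K>0$, then $\zeta>s$ or
$s+W>0$. In the first case $2\kappa\zeta\le s\zeta+(2\kappa-s)s$. The second event
is independent of $\zeta$. Consequently
\[
\av{e^{2N\kappa\zeta}{\bf 1}_{K>0}}
\le e^{N(2\kappa s-s^2/2)}+e^{2N\kappa^2-\delta^6N^2/32}.
\]
The Cauchy--Schwarz step of Eq.~(\ref{inside}), with the indicator kept in the
second factor, gives
$\limsup\psi_{\rmm,N}(\kappa)\le-\frac12+\kappa s-\frac14s^2$. As
$\delta\downarrow0$ this tends to $2\kappa-\frac32$. Thus $\psi_{\rmm,N}$
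converges to
\begin{equation}\label{psim}
\psi_\rmm(\kappa)=\begin{cases}2\kappa-\frac32,&\kappa\le1,\\
\frac12\kappa^2+\ln\kappa,&\kappa\ge1.\end{cases}
\end{equation}
Since $\psi_\rs-\psi_\rmm=(1-\kappa)^2$ on $[0,1]$, \emph{this completes the proof
of Eqs.~(\ref{main1},\ref{main2})}.

Let us read off the signs. For $\kappa\ge1$ both complexities are nonpositive,
because $\ln x\le x-1$. For $\kappa<1$, the expression for $\Sigma_\rs$ is
strictly increasing in $u\le1/\kappa$ and vanishes at $u=1$. So $\Sigma_\rs>0$ if
and only if $\mu<\mu_{cr}$ and $R>R_{cr}$. This is the strip in which the replica
calculation \cite{FS} finds broken replica symmetry at zero temperature.

Fix $r>1$. For $1/r\le\kappa<1$ we have
$\Sigma_\rmm=2\kappa-\frac32-\frac12\kappa^2-\ln\kappa$. This is positive, since
it vanishes at $\kappa=1$ and has derivative $-(1-\kappa)^2/\kappa$. For finite
$r$ and $0\le\kappa\le1/r$ we have
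$\Sigma_\rmm=\ln(r/e)+2\kappa-\frac12(1+r^2)\kappa^2$, a concave quadratic that is
positive at $\kappa=1/r$. If $R\ge eR_{cr}$, it follows that $\Sigma_\rmm>0$ for
all $0<\mu<\mu_{cr}$. If $R_{cr}<R<eR_{cr}$, then for $0\le\mu<\mu_{cr}$ the sign
of $\Sigma_\rmm$ is that of $\mu-\mu_-$, where
\begin{equation}\label{muminus}
\mu_-=\frac{2\mu_{cr}}{1+r^2}
\Bigg[1-\sqrt{1-\frac{1+r^2}2\ln\frac er}\Bigg]\in(0,\mu_{cr}/r).
\end{equation}
For $\mu<\mu_-$ the mean number of stationary points is thus exponentially large,
and that of minima exponentially small.

The \emph{densities at a given value of the potential} are encoded in
Eqs.~(\ref{psis},\ref{psim}), because these hold for all real $\kappa$. Put
$v=V/N$ and
\[
\beta=\frac{f'(0)}{f(0)\mu_{cr}},\qquad \gamma=\sqrt{1-\beta^2f(0)} .
\]
The Cauchy--Schwarz inequality for $\nu$ gives $0\le\gamma<1$, with $\gamma=0$
only when $f$ is a single exponential. The variable $v$ has variance $f(0)/N$,
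and $\av{vK_{ij}}=\beta f(0)\delta_{ij}/N$. Conditionally on $v$, the matrix $K$
therefore has the law of $\beta v+\gamma\zeta+W$. Let
$D_\alpha(s)=\av{d_\alpha(s+W)}$. By the Kac--Rice formula, the mean density of
points in the variables $(v,\by)$ is
$(2\pi)^{-N/2}e^{-\kappa^2\by^2/2}\rho_\alpha(v)$, where
\begin{equation}\label{rho}
\rho_\alpha(v)=\sqrt{\frac N{2\pi f(0)}}\;e^{-Nv^2/2f(0)}
\av{D_\alpha(\kappa+\beta v+\gamma\zeta)} .
\end{equation}

We use the theorems of G\"artner--Ellis and Varadhan on the real line \cite{DZ}.
Suppose that finite positive measures $P_N$ satisfy
$N^{-1}\ln\int e^{N\kappa s}P_N(ds)\to\psi(\kappa)$ for all real $\kappa$, with
$\psi$ finite and differentiable. Then they obey the large deviation principle at
speed $N$ with rate $\psi^*(s)=\sup_\kappa[\kappa s-\psi(\kappa)]$. Moreover
$N^{-1}\ln\int e^{N\phi}dP_N\to\sup(\phi-\psi^*)$ for continuous $\phi$ bounded
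above. By Eq.~(\ref{tilt}) this applies to
$P_N(ds)=\sqrt{N/2\pi}\,e^{-Ns^2/2}D_\alpha(s)\,ds$ and $\psi=\psi_\alpha$.

Set $\Phi_\alpha(s)=\frac12s^2-\psi_\alpha^*(s)$. Solving $s=\psi_\alpha'(q)$
gives
\begin{equation}\label{Phi}
\Phi_\rs(s)=\begin{cases}\frac14s^2-\frac12,&|s|\le2,\\[2pt]
\ln q+\frac1{2q^2},&|s|=q+\frac1q,\ q\ge1,\end{cases}
\qquad
\Phi_\rmm(s)=\begin{cases}\Phi_\rs(s),&s\ge2,\\-\infty,&s<2.\end{cases}
\end{equation}
For $\gamma>0$ we take $\phi(s)=\frac12s^2-(s-\kappa-\beta v)^2/2\gamma^2$ and
obtain, for every $v$,
\begin{equation}\label{S}
-\lim_{N\to\infty}\frac1N\ln\rho_\alpha(v)={\cal S}_\alpha(v):=
\frac{v^2}{2f(0)}+\inf_t\Big[\frac{t^2}2-\Phi_\alpha(\kappa+\beta v+\gamma t)\Big].
\end{equation}
These are the rates of \cite{FSW}, where the constant $\frac12$ is absorbed in the
normalisation. The function called ${\cal S}_1$ there is the contribution of the
endpoint $s=2$.

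Eq.~(\ref{S}) also holds for $\gamma=0$, if for minima we omit the single value of
$v$ at which ${\cal S}_\rmm$ jumps. What has to be shown is
$N^{-1}\ln D_\alpha(a)\to\Phi_\alpha(a)$, with $a\ne2$ when $\alpha=\rmm$. The
large deviation principle gives this limit for $N^{-1}\ln\int_ID_\alpha(s)\,ds$,
when first $N\to\infty$ and then the closed interval $I\ni a$ shrinks to $a$. For
minima this suffices, because $D_\rmm$ is nondecreasing. For $D_\rs$, expansion in
Legendre polynomials shows that $|Q(a)|\le(N+1)^2|I|^{-1}\int_I|Q|$ for every
polynomial $Q$ of degree $N$. With $Q(s)=\det(s+W)$ this gives the upper bound.

For the lower bound let $h(s)=\av{\det(s+W)}$. The left side of
Eq.~(\ref{signed}) is $\av{e^{Nz\zeta}h(\zeta)}$, and $|h|\le D_\rs$. So
Eq.~(\ref{psis}), and with it the limit for short intervals, remains true with
$|h|$ in place of $D_\rs$. Since $\av{h(\kappa+\zeta)}=\kappa^N$, the polynomial
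$h=e^{-\partial_s^2/2N}s^N$ satisfies Hermite's equation $h''=Nsh'-N^2h$.
Gr\"onwall's inequality for the pair $(h,h'/N)$ gives, for $|s-a|\le1$,
\[
e^{-N(|a|+2)|s-a|}\,|h(s)|\le|h(a)|+|h'(a)|/N\le(1+\sqrt N)D_\rs(a).
\]
For the last step, let $\Delta$ be the cofactor of the last diagonal entry of
$a+W$. Then $h'(a)=N\av\Delta$, while the symmetry and independence of $W_{NN}$
give $D_\rs(a)\ge\av{|W_{NN}|}\av{|\Delta|}\ge N^{-1/2}|\av\Delta|$. Integrating
over $s\in I$ proves the lower bound.

To find the most probable value of $v$, minimise over $v$ and $t$ in
Eq.~(\ref{S}) at fixed $s=\kappa+\beta v+\gamma t$. The least value of
$v^2/f(0)+t^2$ is $(s-\kappa)^2$, and it requires $v=\beta f(0)(s-\kappa)$. It
remains to maximise $\kappa s-\psi_\alpha^*(s)$, whose only maximiser is
$s=\psi_\alpha'(\kappa)$. Hence ${\cal S}_\alpha$ has the minimum
$\frac12\kappa^2-\psi_\alpha(\kappa)$, attained only at
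\begin{equation}\label{vstar}
v_*=\frac{f'(0)}{\mu_{cr}}\times\begin{cases}
1/\kappa,&\kappa\ge1,\\
\kappa,&0\le\kappa<1,\ \text{stationary points},\\
2-\kappa,&0\le\kappa<1,\ \text{minima}.\end{cases}
\end{equation}
A shift of $v$ in Eq.~(\ref{rho}) also gives
$\int e^{N\theta v}\rho_\alpha(v)\,dv
=e^{N\theta^2f(0)/2}Z_\alpha(\kappa+\theta\beta f(0))$. The exponential rate of
the right side has derivative $v_*$ at $\theta=0$. By Chernoff's bound, any
neighbourhood of $v_*$ carries all but an exponentially small fraction of the mass
of $\rho_\alpha$.

We finally consider a \emph{finite temperature} $T>0$, with $R=\infty$ and $\mu>0$.
Following \cite{FSW}, take as a trial state the Gaussian measure with centre $\by$
and covariance $\tau I$, where $\tau=T/\mu$. Let $V_a(\by)$ be the average of $V$
over this measure. Jensen's inequality gives
\[
-T\ln\int e^{-{\cal H}(\bx)/T}d\bx\le F_a(\by)
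=\frac{NT}2\ln\frac\mu{2\pi T}+\frac\mu2\by^2+V_a(\by).
\]
By stationarity and Fernique's theorem, the $C^2$ norm of $V$ on a unit ball has a
finite mean independent of the centre. We may therefore differentiate under the
average, and $V_a$ is a centred Gaussian field with $C^2$ paths. A Gaussian
integration shows that its covariance has the form (\ref{model}), with $f$
replaced by
\[
f_N(x)=\int\Big(1+\frac{2\lambda\tau}N\Big)^{-N/2}
\exp\Big(-\frac{\lambda x}{1+2\lambda\tau/N}\Big)\nu(d\lambda).
\]
By Eq.~(\ref{count}), the mean numbers of stationary points and of minima of $F_a$
are exactly $\kappa_N^{-N}Z_\alpha(\kappa_N)$, where
$\kappa_N=\mu/\sqrt{f_N''(0)}$. Dominated convergence gives
$f_N''(0)\to f''(\tau)$, and the convex functions $\psi_{\alpha,N}$ converge
locally uniformly. The complexities of $F_a$ are thus given by
Eqs.~(\ref{main1},\ref{main2}) with $r=\infty$ and
$\kappa=\mu/\sqrt{f''(T/\mu)}$. Each is positive if and only if
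\begin{equation}\label{AT}
\mu^2<f''(T/\mu).
\end{equation}
As observed in \cite{FSW}, the boundary of this region is the de~Almeida--Thouless
line of the replica theory \cite{MP,FS}.

Several ingredients of the argument have earlier sources. The identity in
Eq.~(\ref{jensen}) is classical in the theory of Gaussian fields \cite{AT}, and
the matrix $K_M$ imitates the Hessian of a superposition of random plane waves.
The convexity of $d_\rmm$ along rank-one lines belongs to the calculus of
variations, where \v{S}ver\'ak \cite{Sv} proved the stronger property of
quasiconvexity. Exact moments of Gaussian determinants are well studied \cite{MN},
and we claim no novelty for the value in Eq.~(\ref{second}). The point $z$ used in
Eq.~(\ref{inside}) is the familiar saddle point of the integral for Hermite
polynomials. The change of variables behind Eq.~(\ref{rare}) is of the kind used
to derive loop equations \cite{J}, and the sharp exponent in that estimate is
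known \cite{BG,DM}. A recent calculation of $\Sigma_\rs$ for $R=\infty$ by
Kent-Dobias \cite{KD} also bypasses the eigenvalue density, by positing a pattern
of supersymmetry breaking in a saddle-point analysis. What the present paper adds
is the observation that the elementary bounds (\ref{inside},\ref{outside}), and
the tangent line to them, are already sharp on the exponential scale.

\end{document}
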